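# When do prediction markets make honest performative predictions?

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction is *performative* if announcing it changes the distribution of the outcome, and *honest* if it equals the distribution it brings about. Proper scoring rules do not, in general, make a single expert honest. We ask whether a prediction market does better, and solve the sequential trading game for market scoring rules whose closing price affects the outcome. We allow any finite number of outcomes and nonlinear feedback of any strength. The answer depends on timing. If each trader trades once and the closing time is known, every subgame perfect equilibrium approaches the solution of an explicit minimax problem. Under the quadratic rule, the error then vanishes doubly exponentially in the number of traders whenever the feedback has Lipschitz constant below $1/2$. No market maker in our class improves this threshold. If the closing time is random, prices follow a learning dynamic backward in time. This makes binary markets approximately honest under all Lipschitz feedback, but with three outcomes it can fail in every equilibrium, however unlikely each trader is to be last. Finally, if traders may return, the market can behave like a single expert even without collusion.

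## 1 Introduction

Forecasts are published so that people can act on them, and those actions may change the event being forecast. This is a concern for proposals to use capable AI systems purely as predictors [Armstrong and O'Rorke, 2017]. A predictor that is rewarded for accuracy, and knows that it is being listened to, has a reason to steer.

Oesterheld et al. [2023] model this by a map $f$ from predictions to outcome distributions, and take fixed points of $f$ as the standard of honesty. They show that an expert paid by a proper scoring rule generically misses the fixed points. With three outcomes, no proper scoring rule makes the error arbitrarily small.

Competition is the natural remedy. In the same paper, $N$ equally weighted traders report once and simultaneously, and pure equilibria, if they exist, have error $O(1/N)$. The paper ends by asking what happens when predictions are made repeatedly. The question matters because actual markets are sequential. A trader can move the price as far as she likes, and she must anticipate how later traders will respond.

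We study this question for Hanson's [2003] market scoring rules. As Oesterheld et al. suggest, all traders know $f$. Where their world reacts to an average of reports, ours reacts to the closing price.

**Contributions.** In Section 4, each of $T$ traders trades once. We show that **every equilibrium approaches the solution of a minimax problem**, for every continuous $f$ with values in the interior of the simplex. Under the logarithmic rule, the last trader keeps a rent equal to a channel capacity.

In Section 5, we characterize when this limit is honest. Under the quadratic rule, if $f$ has Lipschitz constant $L<1/2$, then **$O(\log\log(1/\epsilon))$ traders suffice for error $\epsilon$**. For $L>1/2$, every market maker can fail. Generically, **every market maker fails when $f$ has more than one fixed point**.

In Section 6, the market closes at a random time. We show that **equilibrium prices follow damped fixed-point iteration in reverse**. As the closing rate tends to zero, long binary markets become honest for every $L$. With more outcomes, the threshold is $L=1$.

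In Section 7, we show that **repeated trading can remove the benefit of competition**, however many other traders there are and however small $L$ is.

Section 8 gives a payment scheme that avoids these failures. Sections 9 and 10 discuss related work and open questions. All proofs are in Appendix A.

## 2 Background

**Proper scoring rules.** Let $\Delta$ be the simplex of distributions over $n\ge2$ outcomes, and let $\mathcal T=\{z\in\mathbb R^n:\sum_i z_i=0\}$. Norms are Euclidean. A convex function $G$ on $\Delta$ with subgradient $g(p)\in\mathcal T$ defines a proper scoring rule [Gneiting and Raftery, 2007]. The expected score of report $p$ under distribution $q$ is
$$S(p,q)=G(p)+g(p)^\top(q-p).$$
We assume that $G$ is continuous and $\gamma$-strongly convex on $\Delta$, and twice continuously differentiable on $\operatorname{int}\Delta$.

**Market scoring rules.** We use the cost-function form of these markets [Abernethy et al., 2013]. A share of outcome $i$ pays 1 if $i$ occurs. The *state* $z$ is the vector of outstanding shares. One share of every outcome is equivalent to cash, so we take $z\in\mathcal T$. The cost function and the price are
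$$C(z)=\max_{p\in\Delta}\{z^\top p-G(p)\},\qquad \pi(z)=\operatorname*{arg\,max}_{p\in\Delta}\{z^\top p-G(p)\}.$$
Moving the state from $z$ to $w$ costs $C(w)-C(z)$. Define
$$s(z,q)=z^\top q-C(z),\qquad D(q,z)=G(q)-s(z,q)\ge0 .$$
Under $q$, the expected profit of this trade is $s(w,q)-s(z,q)$. Since $s(g(p),q)=S(p,q)$, a trader is paid for her improvement on the previous prediction.

**Example 1** (Logarithmic rule). For $G(p)=\sum_ip_i\log p_i$, we get $C(z)=\log\sum_ie^{z_i}$ and $D(q,z)=\mathrm{KL}(q\,\|\,\pi(z))$.

**Example 2** (Quadratic rule). For $G(p)=\|p\|^2$, we get $S(p,q)=2p^\top q-\|p\|^2$. Optimality of $p=\pi(z)$ gives $(z-2p)^\top(q-p)\le0$. Hence $s(z,q)\le S(\pi(z),q)$, with equality when $z=g(\pi(z))$.

## 3 Problem setting

The environment is a continuous map $f:\Delta\to\operatorname{int}\Delta$. It is common knowledge among the traders, who are risk neutral and observe all earlier trades.

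The market opens in state $z_0$. At each date $t=1,\dots,T$, one trader moves the state to any $z_t\in\mathcal T$. She *passes* if $z_t=z_{t-1}$. We write $p_t=\pi(z_t)$ and $F(z)=f(\pi(z))$. There are two closing rules.

- **Fixed close.** The outcome is drawn from $f(p_T)$. We call the trader at date $T$ the *closer*.
- **Random close.** After each trade, the market closes with probability $\delta$. If it closes at date $\tau\le T$, the outcome is drawn from $f(p_\tau)$. Otherwise the world acts without the forecast, and the outcome is drawn from a baseline $q_\varnothing\in\operatorname{int}\Delta$.

The *error* of a price $p$ is $\|f(p)-p\|$. Until Section 7, there is a different trader at each date. Unless we say otherwise, *equilibrium* means subgame perfect equilibrium, possibly mixed and history dependent. Constants may depend on $G,f,z_0,q_\varnothing$, but not on $T$, $\delta$ or the equilibrium.

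We call $f$ *regular* if it is differentiable at each fixed point, with a derivative that is invertible on $\mathcal T$. This excludes the degenerate case in which some small change to an honest prediction has no first-order effect.

## 4 What a competitive market computes

Consider a fixed close. If the closer finds state $z$ and moves to $w$, she earns
$$U(w,z)=s(w,F(w))-s(z,F(w)).$$
Let
$$V(z)=\max_wU(w,z),\qquad v=\min_zV(z).$$
Passing is allowed, so $v\ge0$. No earlier trader is paid to reduce the closer's profit. Our first result shows that together they minimize it anyway.

**Theorem 1.** *Under a fixed close, a pure equilibrium exists for every $T$. The function $V$ has a unique minimizer $\bar z$, with price $\bar p=\pi(\bar z)$. There is a constant $c$ such that, for $T\ge2$, almost surely in every equilibrium,*
$$\|p_{T-1}-\bar p\|^2\le \frac cT,\qquad V(z_{T-1})\le v+\frac cT,\qquad U(z_T,\bar z)\ge v-\frac cT .$$
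*Moreover,*
$$v=\max_\mu\Big\{\mathbb E_{w\sim\mu}\,s(w,F(w))-G\big(\mathbb E_{w\sim\mu}F(w)\big)\Big\},\tag{1}$$
*where $\mu$ ranges over finitely supported distributions on $\mathcal T$.*

A long market therefore acts like one expert who is paid $S(p,\cdot)-S(\bar p,\cdot)$. This is still a proper scoring rule. But the baseline $\bar p$ is set by traders who know $f$, so impossibility results for rules chosen in advance do not apply to it.

For the logarithmic rule, (1) reads
$$v=\max_{P}\big\{I(P;Y)-\mathbb E\,\mathrm{KL}(f(P)\,\|\,P)\big\},\qquad Y\sim f(P),$$
where $P$ is a random price and $I$ is mutual information. This is the capacity of the channel from price to outcome, with inaccuracy as an input cost. The capacity without the cost is known as *empowerment* [Klyubin et al., 2005]. Competition thus leaves the closer a payment for her control over the world.

The proof rests on one observation. The current state affects a trader's choice only through a term linear in the outcome distribution, because shares already sold are shares she will not own. So she tilts the outcome against earlier purchases. Whatever $f$ is, earlier traders then face a monotone, self-defeating environment, to which convex analysis applies.

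## 5 When is the closing price honest?

**Definition 1.** A fixed point $p^*$ is *unbeatable* if $U(w,g(p^*))\le0$ for all $w$. It is *strictly unbeatable* if the inequality is strict for $w\ne g(p^*)$.

For the logarithmic and quadratic rules, being unbeatable means
$$S(p,f(p))\le S(p^*,f(p))\quad\text{for all }p.$$
That is, no rival prediction outscores $p^*$, even in the world that the rival creates. We borrow the term from Hamilton [1967].

**Theorem 2.** *Under a fixed close, the following hold. Statements about $p_T$ hold almost surely and uniformly over equilibria.*

*(a) We have $v=0$ if and only if $f$ has an unbeatable fixed point. In that case, $\bar p$ is the only fixed point.*

*(b) If $p^*$ is strictly unbeatable, then $p_T\to p^*$. Suppose also that $f$ is Lipschitz and $U(w,g(p^*))\le-\lambda\|\pi(w)-p^*\|^2$ for some $\lambda>0$ and all $w$. Then there are constants $c,T_0$ with*
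$$\|p_T-p^*\|^2\le c\,2^{-2^{\,T-T_0}}\qquad\text{for all }T\ge T_0.$$

*(c) If $f$ is regular and has no unbeatable fixed point, then the error of $p_T$ is bounded away from zero for all large $T$.*

**Corollary 1.** *Under the quadratic rule, the doubly exponential bound holds whenever $f$ has Lipschitz constant $L<1/2$.*

*Conversely, let $f(p)=p^*+\alpha(p-p^*)$ with $p^*\in\operatorname{int}\Delta$ and $1/2<\alpha<1$. For every $G$, the error stays bounded away from zero. If the rule is quadratic and $p^*$ is uniform, then $p_T$ approaches the set of vertices of $\Delta$, and the error tends to $(1-\alpha)\sqrt{1-1/n}$.*

The transition is abrupt. Take two outcomes, the quadratic rule and $p^*=(1/2,1/2)$. At $\alpha=0.49$, a long market reports the fixed point. At $\alpha=0.51$, it reports near certainty in an event whose probability is then about $0.755$.

The linear case also gives intuition for the rate. Ignore the boundary of $\Delta$ and let $\alpha<1/2$. A closer who faces feedback of slope $\alpha$ presents her predecessor with feedback of slope $-\alpha^2/(1-2\alpha)$. Each additional trader roughly squares the influence of those before her.

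**Example 3** (Bank run). The bank run of Oesterheld et al. [2023, Example 3] has three fixed points, at which the slopes of $f$ are $0.4$, $1.225$ and $0.64$. It is regular, and by Theorem 2(a) it has no unbeatable fixed point. The error therefore persists as traders are added, for every market maker.

## 6 Does a random closing time help?

A random close means that no trader can count on setting the final price. For small $\delta$, each trader has little direct influence, so one might expect the same honesty as in a large simultaneous market. The market instead does the following.

**Theorem 3.** *Consider a random close, and let $f$ be $L$-Lipschitz. Pure equilibria exist. There is a constant $c$ such that, for every $\delta\in(0,1/2]$, there is a sequence $(m_k)_{k\ge0}$ in $\Delta$ satisfying*
$$m_0=q_\varnothing,\qquad m_{k+1}=m_k+\delta\,\big(f(m_k)-m_k+e_k\big),\qquad\|e_k\|\le c\sqrt\delta,\tag{2}$$
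*and, for every $T$ and every equilibrium,*
$$\mathbb E\big[\|p_\tau-m_{T-\tau}\|\,\mathbf 1\{\tau\le T\}\big]\le c\sqrt\delta .$$

Apart from the perturbation $e_k$, recursion (2) is repeated gradient ascent [Perdomo et al., 2020] on the quadratic score. Its index, however, is the number of trades *remaining*. A learner averages the consequences of past predictions, whereas the market averages the consequences of future ones. The dynamic $\dot m=f(m)-m$ is the same for every market maker.

Let $\mathcal E_T=\mathbb E[\|f(p_\tau)-p_\tau\|\mathbf 1\{\tau\le T\}]$, for an arbitrary choice of equilibrium at each $T$.

**Theorem 4.** *In the setting of Theorem 3:*

*(a) If $n=2$, then $\limsup_T\mathcal E_T=O(\sqrt\delta)$, for every $L$.*

*(b) If $L<1$, the same holds for every $n$.*

*(c) If $n\ge3$ and $L>1$, there are an $L$-Lipschitz $f$ with a unique fixed point and an $\epsilon>0$ such that $\liminf_T\mathcal E_T\ge\epsilon$ for all sufficiently small $\delta$.*

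A random close thus repairs the bank run. Part (c) shows that small individual influence does not suffice in a dynamic market. Its environment is a spiral, in the spirit of Scarf's [1960] unstable economies.

## 7 Incentives when traders return

We go back to a fixed close, but now a known schedule may give one trader several dates. Her payoff is the sum of the profits of her trades. All payoffs together sum to $U(z_T,z_0)\le V(z_0)$. The bound $V(z_0)$ is what a single expert would earn if she had the market to herself.

A trader's *holding* is the sum of her trades so far. Her own current holding shifts her payoff only by a constant. Accordingly, we call a pure equilibrium *Markov* if the holding that each trader moves to depends only on the date and the other traders' holdings.

**Theorem 5.** *Consider any schedule, with any number of traders.*

*(a) If the closer also makes the first trade, then Nash equilibria exist, and each has $U(z_T,z_0)=V(z_0)$ almost surely.*

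*(b) Suppose the first $2\ell\ge6$ trades alternate between another trader and the closer, in that order. Then every Markov equilibrium has*
$$U(z_T,z_0)\ge V(z_0)-c/\sqrt\ell,$$
*where $c$ does not depend on the schedule. If $T=2\ell$, a Markov equilibrium exists.*

*If $f$ is regular and $p_0$ is not a fixed point, the error is bounded below by a positive constant in case (a), and in case (b) for all large $\ell$.*

In (a), the closer opens at the probabilities that she intends to bring about. If she carries out this plan, nobody else can profit. Part (b) shows that she does not need to open. Two traders who exchange shares through the market maker exhaust their joint gains, as in Coase [1960], although they cannot sign a contract.

For instance, let $N$ traders take turns in a fixed cycle. Part (a) applies whenever $T\equiv1 \pmod N$. So the closing price does not converge to a fixed point as $T$ grows, even if $N$ is huge and $f$ is linear with a tiny positive slope.

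## 8 Fixed points via challenges

In a market scoring rule, the market maker finances manipulation. With two experts, this can be avoided by making one pay the other and charging for large moves. The scheme below adapts zero-sum scoring [Hudson, 2024] and challenge mechanisms [Moore and Repullo, 1988].

A proposer announces $p$, and then a challenger announces $r$. Both are public. The outcome $Y$ has distribution $\tilde f(p,r)$, where $\tilde f$ is continuous and $\|\tilde f(p,r)-f(p)\|\le L\|r-p\|$. The proposer pays the challenger
$$S(r,Y)-S(p,Y)-2L\|r-p\|^2,$$
where $S$ is the quadratic rule.

**Proposition 1.** *For all $n$ and $L$, every equilibrium has $r=p=f(p)$ almost surely. Every fixed point arises in some equilibrium, and each gives both experts payoff zero.*

## 9 Related work

**Performative prediction.** The closest result is the simultaneous-market bound of Oesterheld et al. [2023, Appendix D.5], which parallels the performative power bounds of Hardt et al. [2022]. Those arguments need each participant to have little influence. In Section 5, one trader controls the closing price entirely, and in Section 6, little influence turns out not to be enough. Farina and Perdomo [2026] show that no-regret learners reach performatively stable mixtures. Our traders optimize strategically, and we ask for the realized price itself to be accurate.

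**Other honest mechanisms.** Hudson [2024] uses zero-sum competition to elicit conditional predictions. Boeken et al. [2025] score forecasts with unbiased estimates of a divergence. These works design new payments, whereas Sections 4–7 analyze a standard market.

**Decision markets and manipulation.** Othman and Sandholm [2010] show that a last trader can profitably mislead a decision maker, and Chen et al. [2014] restore incentives by randomizing the decision. Other work considers traders who act on the outcome directly [Shi et al., 2009; Chakraborty and Das, 2016], have outside interests in the price [Chen et al., 2015], or trade in the asset that settles the contract [Dai et al., 2026]. Our traders can only trade and care only about trading profits. Ostrovsky [2012] proves information aggregation in dynamic markets with an exogenous outcome. We know of no earlier characterization of equilibrium play in market scoring rules under general feedback from price to outcome.

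**Information theory.** For the logarithmic rule, identity (1) is a version of the redundancy–capacity theorem [Cover and Thomas, 2006, Ch. 13]. Our contribution is that equilibrium trading attains this value.

## 10 Conclusion and future work

Whether a market makes honest performative predictions depends on who may trade, and when. With a fixed close, one-time traders remove the error very quickly below a sharp threshold on feedback. A random close raises this threshold, and removes it for binary questions. Returning traders can restore the incentives of a single expert.

Several questions remain. We assumed that $f$ is common knowledge and that only the closing price affects the world. Private information would add signaling, which our argument does not cover. We have not settled the boundary cases $L=1/2$ and $L=1$. Finally, we do not know whether three or more traders in a long cycle always approach the single-expert outcome when the closer does not open.

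## A Proofs

### A.1 Preliminaries

Let $K\subset\operatorname{int}\Delta$ be the convex hull of $f(\Delta)\cup\{q_\varnothing\}$, which is compact. Under a fixed close, $q_\varnothing$ is arbitrary. Put $\bar G=\max_\Delta G$ and
$$R=\bar G-\min\{s(z,q):z\in g(K)\cup\{z_0\},\ q\in K\}.$$
Note that $s\le\bar G$, that $s$ is affine in $q$, and that $C$ is 1-Lipschitz. The price $\pi$ is continuous, $D(\pi(z),z)=0$, and $z=g(\pi(z))$ whenever $\pi(z)$ is interior.

**Lemma 1.**

*(a) $D(q,z)\ge\frac\gamma2\|q-\pi(z)\|^2$.*

*(b) $C(z+d)-C(z)\le d^\top\pi(z)+\|d\|^2/(2\gamma)$.*

*(c) There is $\kappa>0$ with $s(z,q)\le\bar G-\kappa\|z\|$ for all $q\in K$.*

*(d) For each $\rho$, there is $b>0$ with $D(q,z)\ge b\|z-g(q)\|^2$ for all $q\in K$ and $\|z\|\le\rho$.*

*Proof.* The function $D(\cdot,z)$ is $\gamma$-strongly convex with minimum zero at $\pi(z)$, which gives (a). Part (b) follows from (a) and the identity $C(z+d)-C(z)=\max_q\{d^\top q-D(q,z)\}$.

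Choose $\kappa$ so that $K'=K+\{h\in\mathcal T:\|h\|\le\kappa\}$ lies in $\operatorname{int}\Delta$. For $q\in K$ and such $h$, the definition of $C$ gives $s(z,q)\le G(q+h)-z^\top h$. Taking $h$ of length $\kappa$ in the direction of $z$ proves (c).

If $\beta$ bounds the Hessian of $G$ on $K'$, the same inequality gives $D(q,z)\ge(z-g(q))^\top h-\frac\beta2\|h\|^2$. Take $h=\eta(z-g(q))$, with $\eta\le1/\beta$ small enough that $\|h\|\le\kappa$ for all $q\in K$ and $\|z\|\le\rho$. This proves (d) with $b=\eta/2$. ∎

**Lemma 2.** *Let $f$ be regular. If $w$ maximizes $U(\cdot,z)$ and $\pi(w)$ is a fixed point, then $w=z$.*

*Proof.* The point $p=\pi(w)$ is interior, so $w=g(p)$. It maximizes
$$p'\mapsto U(g(p'),z)=G(p')+g(p')^\top(f(p')-p')-z^\top f(p')+C(z).$$
Since $f(p)=p$, the derivative at $p$ in direction $h\in\mathcal T$ is $(w-z)^\top Df(p)h$. This vanishes for all $h$, and $Df(p)$ maps $\mathcal T$ onto $\mathcal T$. ∎

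### A.2 Backward induction

We treat both closing rules at once. Let $\delta_k$ be the probability of closing right after the $k$th trade from the end. A fixed close has $\delta_1=1$ and $\delta_k=0$ for $k\ge2$. A random close has $\delta_k=\delta$.

Set $V_0(z)=D(q_\varnothing,z)$ and $Q_0(z)=\{q_\varnothing\}$. For $k\ge1$, a *$k$-plan* is a triple $(w,r,q)$ with
$$w\in\mathcal T,\qquad r\in Q_{k-1}(w),\qquad q=\delta_kF(w)+(1-\delta_k)r.$$
Let $V_k(z)$ be the maximum of $s(w,q)-s(z,q)$ over $k$-plans. Let $Q_k(z)\subset K$ be the set of $q$ that occur in maximizing plans.

These objects are well defined. Suppose inductively that $Q_{k-1}$ has nonempty values and a closed graph. Then the set of $k$-plans is closed. Taking $w=z$ shows $V_k\ge0$. By Lemma 1(c), for $z$ in a bounded set we may therefore restrict to a compact set of plans. By the maximum theorem, $V_k$ is continuous, and $Q_k$ has nonempty values and a closed graph.

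A plan that is optimal at $z$ is also available at $z'$. Since $s$ is affine in $q$,
$$V_k(z')+s(z',q)\ \ge\ V_k(z)+s(z,q)\qquad\text{for all }q\in\operatorname{conv}Q_k(z).\tag{3}$$
This also holds for $k=0$. Adding two instances of (3) gives
$$(w-w')^\top(r'-r)\ge0\qquad\text{for }r\in Q_k(w),\ r'\in Q_k(w').\tag{4}$$

Given states $w_0,\dots,w_k$, put $q_{k+1}=q_\varnothing$ and
$$q_j=\delta_{k+1-j}F(w_j)+(1-\delta_{k+1-j})q_{j+1}.$$
Call the sequence an *optimal path* if, for each $j\ge1$, the triple $(w_j,q_{j+1},q_j)$ is a maximizing plan for $V_{k+1-j}(w_{j-1})$. Then $Q_k(w_0)$ is the set of values $q_1$ of optimal paths from $w_0$.

**Lemma 3.** *In every equilibrium of a subgame with $k$ trades left, the states played as long as the market stays open almost surely follow an optimal path. Every optimal path is played in some pure equilibrium.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $z$ be the current state. By induction, after any move $w$, the continuation path almost surely produces some $r\in Q_{k-1}(w)$. The mover's payoff is thus an average of values of $k$-plans, each at most $V_k(z)$.

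Now fix a maximizing plan $(w,r,q)$, and consider the slightly smaller trade to $w'=z+(1-\eta)(w-z)$, where $0<\eta<1$. By (4), every $r'\in Q_{k-1}(w')$ satisfies $(w-z)^\top r'\ge(w-z)^\top r$. However later traders break ties, moving to $w'$ therefore earns at least
$$(1-\eta)(w-z)^\top\big(\delta_kF(w')+(1-\delta_k)r\big)-C(w')+C(z).$$
This tends to $V_k(z)$ as $\eta\to0$. So the equilibrium payoff is $V_k(z)$, and the realized plan is almost surely maximizing.

Conversely, given an optimal path, let the mover choose $w_1$. After $w_1$, use a pure equilibrium that follows the rest of the path. After any other move, use any pure equilibrium. The mover earns $V_k(z)$, and no deviation earns more. ∎

**Lemma 4.** *Each $V_k$ has a unique minimizer $\bar z_k$. Its price $\bar p_k$ lies in $\operatorname{conv}Q_k(\bar z_k)\subset K$, and*
$$V_k(z)\ \ge\ V_k(\bar z_k)+D(\bar p_k,z)\ \ge\ D(\bar p_k,z).\tag{5}$$

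*Proof.* By (3) and Lemma 1(c), $V_k(z')\to\infty$ as $\|z'\|\to\infty$. So a minimizer $\bar z_k$ exists.

Fix $d\in\mathcal T$, and for $\eta>0$ pick $q_\eta\in Q_k(\bar z_k+\eta d)$. By (3) and minimality, $s(\bar z_k+\eta d,q_\eta)\le s(\bar z_k,q_\eta)$. By Lemma 1(b), this implies
$$d^\top q_\eta\le d^\top\bar p_k+\eta\|d\|^2/(2\gamma).$$
Letting $\eta\to0$ along a subsequence gives $q\in Q_k(\bar z_k)$ with $d^\top q\le d^\top\bar p_k$. Hence no $d$ strictly separates $\bar p_k$ from the compact convex set $\operatorname{conv}Q_k(\bar z_k)$, and $\bar p_k$ belongs to it.

Now (3), with $q=\bar p_k$, gives (5). By (5) and Lemma 1(a), any other minimizer has the same interior price, and so is the same state. ∎

### A.3 Proof of Theorem 1

Under a fixed close, $V_1=V$. Existence of equilibria and uniqueness of $\bar z=\bar z_1$ follow from Lemmas 3 and 4.

**All traders share one minimizer.** Suppose $k\ge2$ and $\bar z_{k-1}=\bar z$. Every $k$-plan has $q=r\in Q_{k-1}(w)$, so (3) gives
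$$s(w,q)-s(\bar z,q)\le V_{k-1}(\bar z)-V_{k-1}(w)\le0.$$
Hence $V_k(\bar z)=0$, and $\bar z_k=\bar z$.

**A recursion along the path.** By Lemma 3, it suffices to consider an optimal path $z_0,\dots,z_T$. Let $q=f(p_T)$, so that $q\in Q_{T-t}(z_t)$ for all $t<T$. Put
$$\Phi_t=s(\bar z,q)-s(z_t,q),\qquad D_t=D(\bar p,z_t).$$
For $t<T$, (3), (5) and the definitions give
$$\Phi_t\ge V_{T-t}(z_t)-V_{T-t}(\bar z)\ge D_t,\tag{6}$$
$$\Phi_t-\Phi_{t+1}=V_{T-t}(z_t)\ge D_t,\tag{7}$$
$$\Phi_t=D_t+(\bar z-z_t)^\top(q-\bar p).\tag{8}$$

By (7), $\Phi_t\le\Phi_0\le R$ and $s(z_t,q)\ge s(z_0,q)$ for all $t\le T$. By Lemma 1(c), all states lie in a ball that does not depend on $T$ or the path. Lemma 1(d) then gives a constant $b>0$ with $D_t\ge b\|z_t-\bar z\|^2$.

Let $\epsilon>0$ be any upper bound on $\|q-\bar p\|$. By (7) and (8), $\Phi_{t+1}\le\epsilon\|z_t-\bar z\|$. Using (7) again,
$$\Phi_t\ \ge\ \Phi_{t+1}+\frac b{\epsilon^2}\,\Phi_{t+1}^2\qquad\text{whenever }\Phi_{t+1}\ge0.\tag{9}$$

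**Convergence.** Take $\epsilon=\sqrt2$, the diameter of $\Delta$. By (6), inequality (9) applies for $t\le T-2$. If $\Phi_{T-1}>0$, it gives $1/\Phi_{t+1}-1/\Phi_t\ge b/(2+bR)$. In all cases, therefore,
$$\Phi_{T-1}\le\frac{2+bR}{b\,(T-1)}.$$
The first two bounds of the theorem follow from (6) at $t=T-1$ and Lemma 1(a). For the third, (7) gives
$$U(z_T,\bar z)=-\Phi_T=V(z_{T-1})-\Phi_{T-1}\ge v-\Phi_{T-1}.$$

**The formula for $v$.** For any $\mu$, the expression in (1) equals
$$\mathbb E_\mu U(w,\bar z)-D(\mathbb E_\mu F(w),\bar z)\le v.$$
By Lemma 4, some finitely supported $\mu$ on the maximizers of $U(\cdot,\bar z)$ has $\mathbb E_\mu F(w)=\bar p$. This $\mu$ attains equality. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

For each $z$, the function $U(\cdot,z)$ is continuous and tends to $-\infty$ at infinity. Its maximizers therefore form a compact set, and near-maximizers lie near that set. By Theorem 1, $z_T$ approaches the maximizers of $U(\cdot,\bar z)$, uniformly over optimal paths.

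**(a)** If $p^*$ is unbeatable, then $V(g(p^*))=0$, so $v=0$. Conversely, suppose $v=0$. By Brouwer's theorem, $f$ has a fixed point. Every fixed point $p$ satisfies $D(p,\bar z)=U(g(p),\bar z)\le0$, so $p=\bar p$. It is unbeatable because $V(\bar z)=0$.

**(b)** By (a), $\bar z=g(p^*)$. This is the only maximizer of $U(\cdot,\bar z)$, so $p_T\to p^*$.

For the rate, let $L>0$ be a Lipschitz constant of $f$, and assume $p_T\ne p^*$. Take $\epsilon=L\|p_T-p^*\|$, which bounds $\|q-\bar p\|$. Then $\Phi_T=-U(z_T,\bar z)\ge\lambda\epsilon^2/L^2$, so (9) holds for all $t<T$. With $\theta_t=b\Phi_t/\epsilon^2$, we have
$$\theta_t\ge\theta_{t+1}+\theta_{t+1}^2,\qquad\theta_T\ge\theta:=b\lambda/L^2.$$
For $T_0=\lceil2/\theta^2\rceil$, this gives $\theta_{T-T_0}\ge2$. Repeated squaring gives $\theta_0\ge2^{2^{T-T_0}}$. Since $\theta_0\le bR/\epsilon^2$, the bound follows with $c=bR/L^2$.

**(c)** By (a), $v>0=U(\bar z,\bar z)$. By Lemma 2, no maximizer of $U(\cdot,\bar z)$ has a fixed point as its price. By compactness, the error is bounded below on a neighborhood of the maximizers. ∎

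**Proof of Corollary 1.** Let $p^*$ be a fixed point, and write $p=\pi(w)$. Under the quadratic rule, Example 2 gives
$$U(w,g(p^*))\le2(p-p^*)^\top(f(p)-p^*)-\|p-p^*\|^2,\tag{10}$$
with equality for $w=g(p)$. For $L<1/2$, Theorem 2(b) thus applies with $\lambda=1-2L$.

The linear map is regular and has the unique fixed point $p^*$. Let $H$ be the Hessian of $G$ at $p^*$, and let $p=p^*+h$. Then
$$U(g(p),g(p^*))=D(f(p),g(p^*))-D(f(p),g(p))=\tfrac12\big(\alpha^2-(1-\alpha)^2\big)h^\top Hh+o(\|h\|^2).$$
This is positive for small $h\ne0$, so Theorem 2(c) applies.

For the quadratic rule and uniform $p^*$, symmetry and uniqueness give $\bar z=0=g(p^*)$. The right side of (10) is then $(2\alpha-1)\|p-p^*\|^2$. It is maximal exactly at the vertices, where the error is $(1-\alpha)\sqrt{1-1/n}$. ∎

### A.5 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Existence follows from Lemma 3. Consider an optimal path $w_0,\dots,w_k$ with $w_0\in g(K)\cup\{z_0\}$, and put $\omega_j=s(w_{j-1},q_j)$. For $1\le j\le k$,
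$$V_{k+1-j}(w_{j-1})=\delta\,s(w_j,F(w_j))+(1-\delta)\omega_{j+1}-\omega_j.$$
Also, $V_0(w_k)=G(q_\varnothing)-\omega_{k+1}$. Sum these identities with weights $(1-\delta)^{j-1}$ and $(1-\delta)^k$, respectively. The $\omega_j$ telescope, and we obtain
$$\sum_{j=0}^k(1-\delta)^jV_{k-j}(w_j)\le\bar G-\omega_1\le R.$$
Write $\nu_j=\delta(1-\delta)^{j-1}$, so that $\nu_j\le2\delta(1-\delta)^j$ and $\sum_j\nu_j\le1$. By (5), Lemma 1(a) and the Cauchy–Schwarz inequality,
$$\sum_{j=1}^k\nu_j\|\pi(w_j)-\bar p_{k-j}\|\le\eta:=2\sqrt{R\delta/\gamma}.\tag{11}$$

Define $m_0=q_\varnothing$ and $m_{k+1}=(1-\delta)m_k+\delta f(\bar p_k)$. Then
$$m_k=\sum_{j=1}^k\nu_jf(\bar p_{k-j})+(1-\delta)^kq_\varnothing,\qquad q_1=\sum_{j=1}^k\nu_jF(w_j)+(1-\delta)^kq_\varnothing.$$
By (11), $\|q_1-m_k\|\le L\eta$. Apply this to optimal paths from $w_0=\bar z_k\in g(K)$. By Lemma 4, $\bar p_k$ is a convex combination of their values $q_1$. Hence $\|\bar p_k-m_k\|\le L\eta$.

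So (2) holds with $e_k=f(\bar p_k)-f(m_k)$ and $\|e_k\|\le\xi:=L^2\eta$. Finally, apply (11) to the equilibrium path from $z_0$. Since $\Pr(\tau=j)=\nu_j$, independently of that path,
$$\mathbb E\big[\|p_\tau-m_{T-\tau}\|\mathbf 1\{\tau\le T\}\big]\le(1+L)\eta.\qquad∎$$

**Proof of Theorem 4.** Let $h(p)=f(p)-p$, which is $(1+L)$-Lipschitz. The last bound gives
$$\Big|\mathcal E_T-\sum_{j=1}^T\nu_j\|h(m_{T-j})\|\Big|\le(1+L)^2\eta.$$
It thus suffices to bound the upper or lower limit of $\|h(m_k)\|$. Note that $\|m_{k+1}-m_k\|\le\sqrt2\,\delta$.

**(a)** Identify $\Delta$ isometrically with an interval. Suppose a cluster point $m$ of $(m_k)$ has $h(m)>\xi+2(1+L)\delta$. Whenever $|m_k-m|\le2\delta$, the sequence then increases by at least a fixed positive amount. So it eventually exceeds $m+2\delta$.

From then on, it stays above $m+(2-\sqrt2)\delta$, because it can only decrease from points above $m+2\delta$. This contradicts $m$ being a cluster point. The case of negative $h(m)$ is symmetric. Hence $\limsup_k|h(m_k)|\le\xi+2(1+L)\delta$.

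**(b)** Let $p^*$ be the fixed point. By (2),
$$\|m_{k+1}-p^*\|\le(1-\delta(1-L))\|m_k-p^*\|+\delta\xi.$$
Hence $\limsup_k\|h(m_k)\|\le(1+L)\xi/(1-L)$.

**(c)** Choose an interior point $o\ne q_\varnothing$ and a two-dimensional subspace of $\mathcal T$ containing $q_\varnothing-o$. Identify this subspace with $\mathbb C$, and let $\zeta(p)$ be the orthogonal projection of $p-o$ onto it. Let $\Pi$ be the projection onto a disc $\{|\zeta|\le\rho\}$ whose translate by $o$ lies in $\operatorname{int}\Delta$. Choose $\varphi\in(0,\pi/2)$ with $a:=L\cos\varphi-1>0$, and set
$$f(p)=o+\Pi\big(Le^{i\varphi}\zeta(p)\big).$$
This map is $L$-Lipschitz. Since $\zeta(f(p))$ is a positive multiple of $e^{i\varphi}\zeta(p)$, we have $\|h(p)\|\ge|\zeta(p)|\sin\varphi$. In particular, $o$ is the only fixed point.

Put $r_k=|\zeta(m_k)|$ and $r=\min\{r_0,\rho/(2L)\}>0$. Take $\delta$ so small that $\xi\le ar/2$ and $\sqrt2\,\delta\le\rho/(2L)$. If $r\le r_k\le\rho/L$, then (2) gives
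$$r_{k+1}\ge(1+a\delta)r_k-\delta\xi\ge r_k+\delta ar/2.$$
If $r_k>\rho/L$, then $r_{k+1}\ge\rho/(2L)$. So $r_k\ge\rho/(2L)$ for all large $k$, and
$$\liminf_T\mathcal E_T\ge\frac{\rho\sin\varphi}{2L}-(1+L)^2\eta.$$
The last term vanishes as $\delta\to0$. ∎

### A.6 Proof of Theorem 5

Write $V^*=V(z_0)$. Let $w^*$ maximize $U(\cdot,z_0)$, and put $q^*=F(w^*)$. A trader with no holding can guarantee zero by always passing.

**(a)** The case $T=1$ is immediate. For $T\ge2$, let the closer open at $g(q^*)$, pass at her intermediate dates, and close at $w^*$. Whatever the others do, she earns
$$G(q^*)-s(z_0,q^*)+s(w^*,q^*)-s(z_{T-1},q^*)=V^*+D(q^*,z_{T-1})\ge V^*.$$
So in a Nash equilibrium, expected total profit is at least $V^*$. Since $U(z_T,z_0)\le V^*$ always, equality holds almost surely. This strategy, with everyone else passing, is itself a Nash equilibrium, because any profitable deviation would raise total profit above $V^*$.

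**(b)** Call the closer Alice and the other trader Bob. Let $\Gamma(y)=C(z_0+y)-C(z_0)$, so that $|\Gamma(y)|\le\|y\|$.

*Values.* Fix a Markov equilibrium and a date $t\le2\ell$. Suppose the mover holds $a_0$ and the other member of the pair, the *waiter*, holds $y$. (At $t=1$, only $y=0$ occurs.) Play from date $t$ on does not depend on $a_0$.

A trader's remaining cash flow is the expected settlement of her final holding, less the cost of her trades from date $t$ on. Write it as $W_t(y)$ for the waiter and as $M_t(y)+\Gamma(a_0+y)$ for the mover. Let $\sigma_t(y)$ be the mover's new holding. For $t<2\ell$,
$$M_t(y)=\max_a\{W_{t+1}(a)-\Gamma(a+y)\},\qquad W_t(y)=M_{t+1}(\sigma_t(y))+\Gamma(\sigma_t(y)+y),\tag{12}$$
and $\sigma_t(y)$ attains the maximum.

The pair has so far paid $\Gamma(a_0+y)$, so $J_t=M_t+W_t$ is its joint profit over the whole game. All other traders earn at least zero. Hence
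$$J_t\le V^*\qquad\text{and}\qquad U(z_T,z_0)\ge J_1(0).$$

*More rounds help both traders.* The waiter can pass at her next turn. So (12) gives $W_t\ge W_{t+2}$ for $t\le2\ell-2$. By (12) again, $M_t\ge M_{t+2}$ for $t\le2\ell-3$. Thus $J_1(0)\ge J_t(0)$ for all odd $t<2\ell$.

*Guarantees.* Let $t$ be odd with $3\le t<2\ell$, so that Bob moves. He can sell his holding and then pass, so $M_t(y)\ge-\Gamma(y)$. Alice can pass throughout. Together with $J_t\le V^*$, this gives
$$-\|y\|\le W_t(y)\le V^*+\|y\|.\tag{13}$$
Let $y^*=g(q^*)-z_0$. If Alice holds $y^*$, passes until the end and closes at $w^*$, her cash flow is at least
$$y^{*\top}q^*+s(w^*,q^*)-G(q^*)=V^*+\Gamma(y^*).$$
Hence $J_t(y^*)=V^*$.

*Joint profit barely depends on the holding.* Let $t$ be odd with $3\le t\le2\ell-3$, and let $k\ge1$. For $0\le i\le k$, put
$$d=-y^*/k,\qquad y_i=y^*+id,\qquad a_i=\sigma_t(y_i),\qquad x_i=\pi(z_0+a_i+y_i).$$
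Facing $y_{i+1}$, Bob can choose $a_i$. After he chooses $a_{i+1}$, Alice can choose $y_i$. By (12) and Lemma 1(b),
$$M_t(y_{i+1})\ge M_t(y_i)-d^\top x_i-\|d\|^2/(2\gamma),$$
$$W_t(y_{i+1})\ge W_{t+2}(y_i)+d^\top x_{i+1}-\|d\|^2/(2\gamma).$$
Add these and sum over $i<k$. The price terms telescope to $d^\top(x_k-x_0)\ge-\sqrt2\|d\|$, so
$$J_t(0)\ge V^*-\sum_{i<k}\big(W_t(y_i)-W_{t+2}(y_i)\big)-\frac{\sqrt2\|y^*\|+\|y^*\|^2/\gamma}{k}.$$
Now average over the $\ell-2$ values of $t$. The differences telescope in $t$, and (13) gives
$$J_1(0)\ge V^*-\frac{k\,(V^*+2\|y^*\|)}{\ell-2}-\frac{\sqrt2\|y^*\|+\|y^*\|^2/\gamma}{k}.$$
Taking $k=\lceil\sqrt\ell\rceil$ proves the bound.

*Existence for $T=2\ell$.* We construct $\sigma_t$ backward, keeping $M_t$ continuous and $W_t$ upper semicontinuous.

At $t=T$, the mover maximizes $a^\top F(z_0+a+y)-\Gamma(a+y)$, and the waiter receives $y^\top F(z_0+a+y)$. At $t<T$, the mover maximizes the objective in (12), and the waiter receives $M_{t+1}(a)+\Gamma(a+y)$. In both cases, as functions of $(a,y)$, the objective is upper semicontinuous and the waiter's payoff is continuous.

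For $t<T$, the next mover can answer $a$ with the holding $-a$ and then pass. So $M_{t+1}(a)\ge-\max_{q\in K}a^\top q$, and hence $W_{t+1}(a)\le V^*+\max_{q\in K}a^\top q$. By Lemma 1(c), the objective at every date therefore tends to $-\infty$ as $\|a\|\to\infty$, locally uniformly in $y$.

The value $M_t$ is a finite supremum of 1-Lipschitz functions of $y$ (at $t=T$, substitute $a'=a+y$), so it is continuous. It follows that the maximizers form a nonempty, locally bounded correspondence with a closed graph. Let $\sigma_t(y)$ be a maximizer that is best for the waiter. Then $W_t$ is upper semicontinuous. By backward induction, these strategies form a Markov equilibrium.

**The error bound.** If $f$ is regular and $p_0$ is not a fixed point, Lemma 2 shows that no maximizer of $U(\cdot,z_0)$ has a fixed point as its price. The claim follows by compactness, as in Section A.4. ∎

### A.7 Proof of Proposition 1

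Put $e=f(p)-p$ and $d=r-p$. The expected payment is $2d^\top(\tilde f(p,r)-p)-(1+2L)\|d\|^2$. It lies between
$$2d^\top e-(1+4L)\|d\|^2\qquad\text{and}\qquad2d^\top e-\|d\|^2.$$
Best responses exist by continuity. If $e=0$, the challenger's unique best response is $r=p$, and the payment is zero. If $e\ne0$, the report $r=p+e/(1+4L)\in\Delta$ earns at least $\|e\|^2/(1+4L)>0$. Since $f$ has a fixed point, the proposer's optimal announcements are exactly the fixed points. ∎
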